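# The Number of Types in Bernoulli Bandits with Myopic Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent Bernoulli arms whose success probabilities are drawn from a common prior on $(0,1)$, with rewards discounted geometrically by $\delta$ over an infinite horizon. Banks and Sundaram showed that myopic strategies are optimal when the prior has two support points, or types. We determine how many types a prior can have if myopic strategies are to be optimal whatever records of successes and failures the arms start with. The maximum is four if $\delta<1/2$, and three if $\delta\ge1/2$. We also identify the supports that occur for some $\delta$. If optimality is required only when $n\ge2$ arms all start untried, then at most three types can lie below the prior mean, although a continuum may lie above it.

**Keywords:** Bernoulli bandits, Gittins index, myopic strategies, unit equations

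## 1. Introduction

This paper asks how far the restriction to two types can be relaxed in the theorem of Banks and Sundaram (1990). They proved that when independent arms each follow one of two known reward distributions, and discounting is geometric, it is optimal always to play an arm with the highest current expected reward. With three types and unrestricted beliefs this fails at once, since an arm known to be of the middle type is worse than an uncertain arm with a slightly lower mean. Suppose, however, that the arms come from one population and differ only in what has been observed about them. Then only countably many beliefs arise, and they may avoid every such conflict.

We settle this question for Bernoulli rewards with success probabilities in $(0,1)$. For each discount factor $\delta<1$ we construct a three-type prior under which myopic strategies are optimal, for any number of arms and any initial records. For each $\delta<1/2$ we construct a four-type prior with the same property. We then prove that four types are impossible when $\delta\ge1/2$, and that five or more, including infinitely many, are impossible for every $\delta>0$. The last obstruction is arithmetic. Beyond two types, myopic optimality forces all likelihood ratios to be powers of one number, and at most four coins can be so related.

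The earlier optimality results closest to ours all involve two distributions. Besides Banks and Sundaram, these include Berry and Fristedt (1985, Theorem 4.3.9) for two independent arms, and Feldman (1962) and Rodman (1978) for dependent arms. Chandrasekaran and Karp (2014) and Katehakis, Ross and Zhao (2026) treat the search for a good arm. In the other direction, Gittins and Wang (1992) and Yu (2011) show that uncertainty, suitably measured, raises the index of an arm with a given mean. Banihashem et al. (2023) show under broad conditions that myopic play can fail to find the best arm. That does not decide our question, because optimal discounted play can fail in the same way (Rothschild 1974).

Section 2 sets out the model, and Section 3 collects properties of the Gittins index. Section 4 states the theorems and proves the impossibility results. Section 5 gives the constructions. The arithmetic lemma is proved in the Appendix.

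## 2. The Problem

In each period $t=0,1,\dots$ the principal plays one of $n$ arms. Arm $i$ pays 1 (a success) with probability $\theta_i$, and 0 (a failure) otherwise. The $\theta_i$ are independent draws from a nondegenerate prior $\mu$ on $(0,1)$. The *types* are the points of the support $S\subset[0,1]$ of $\mu$. The principal maximizes expected total reward, discounted by $\delta\in(0,1)$. We put $H=1/(1-\delta)$.

An arm with the *record* $(s,f)$ of $s$ successes and $f$ failures has the *posterior*
$$\mu_{s,f}(d\theta)\propto\theta^s(1-\theta)^f\,\mu(d\theta).$$
Write $m(\nu)$ and $\operatorname{Var}(\nu)$ for the mean and variance of a law $\nu$. A success raises the mean by $\operatorname{Var}(\nu)/m(\nu)$, and a failure lowers it by $\operatorname{Var}(\nu)/(1-m(\nu))$. Repeated successes drive it to $\max S$, and repeated failures to $\min S$.

A strategy is *myopic* if it always plays an arm with the highest posterior mean. We call $\mu$ *$\delta$-myopic* if, for every $n$ and all initial records, every myopic strategy is optimal. Every two-type prior is $\delta$-myopic for every $\delta$, by the theorem of Banks and Sundaram.

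Finally, a finite set $Q\subset(0,1)$ is *arithmetic* if there is a real $\rho>1$ such that $q/q'$ and $(1-q)/(1-q')$ are integer powers of $\rho$ for all $q,q'\in Q$. In particular, a pair $a<b$ is arithmetic exactly when the vector
$$\ell(a,b)=\Big(\log\frac ba,\ \log\frac{1-a}{1-b}\Big)$$
has rational slope.

## 3. The index of an arm

For a stopping rule $1\le\tau\le\infty$ applied to one arm, let
$$N_\tau(\theta)=E_\theta\sum_{t<\tau}\delta^t\in[1,H].$$
The Gittins index $g$, in per-period units, is defined by
$$m_N(\nu)=\frac{\int\theta N(\theta)\,d\nu}{\int N(\theta)\,d\nu},\qquad g(\nu)=\sup_\tau m_{N_\tau}(\nu).\tag{3.1}$$

**Theorem 0** (Gittins and Jones 1974; see Gittins, Glazebrook and Weber 2011, Chapter 2). *A strategy is optimal if and only if, with probability one, it always plays an arm with the highest index. The supremum in (3.1) is attained by any rule that continues when the current index exceeds $g(\nu)$ and stops when it is below $g(\nu)$.*

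For $0<a<b<1$, let $\tau_{ab}$ stop as soon as the observations are strictly less likely under $b$ than under $a$. Write $N_{ab}$ for $N_{\tau_{ab}}$.

**Lemma 1.**

(a) *The index is weakly continuous, and*
$$m(\nu)+\tfrac\delta2\operatorname{Var}(\nu)\le g(\nu)\le m(\nu)+H^2\operatorname{Var}(\nu).$$

(b) *For $\nu$ on $(0,1)$, the supremum in (3.1) is attained with $N_\tau$ nondecreasing.*

(c) *For $\nu$ on $\{a,b\}$, it is attained by $N_{ab}$, which is strictly increasing.*

*Proof.* (a) The probability $P_\theta(\tau>t)$ is $t$-Lipschitz in $\theta$, so every $N_\tau$ is $H^2$-Lipschitz. This gives continuity. It also gives the upper bound, since $m_N-m=\operatorname{Cov}(\theta,N)/\int N\,d\nu$. For the lower bound, play once, and once more after a success, so that $N=1+\delta\theta$.

(b) With a charge $\gamma$ per play, the value of optimal stopping satisfies
$$U(s,f)=\max\{0,\ m-\gamma+\delta[mU(s+1,f)+(1-m)U(s,f+1)]\},\qquad m=m(\nu_{s,f}).$$
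By value iteration, $U$ is nondecreasing in $s$ and nonincreasing in $f$. So is $g(\nu_{s,f})=\inf\{\gamma:U(s,f)=0\}$. The first time the index falls below $g(\nu)$ is therefore nondecreasing in each outcome, and its $N_\tau$ is nondecreasing.

(c) On $\{a,b\}$ the index is nondecreasing in the probability of $b$ (Banks and Sundaram 1990, Lemma 6), so Theorem 0 applies to $\tau_{ab}$. This rule is nondecreasing in each outcome, and $P_\theta(\tau_{ab}>1)=\theta$. □

## 4. The limits of myopic optimality

**Theorem 1.**

(a) *The largest number of types of a $\delta$-myopic prior is four if $\delta<1/2$, and three if $\delta\ge1/2$.*

(b) *A set with at least three points is the support of a prior that is $\delta$-myopic for some $\delta$ if and only if it is arithmetic.*

**Theorem 2.** *Let $\mu$ have at least three types, and let $n\ge2$ arms start with empty records. Suppose some myopic strategy is optimal for some $\delta\in(0,1)$. Then at most three types are less than $m(\mu)$. Together with the smallest of the remaining types, they form an arithmetic set.*

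The argument runs as follows. Long records produce beliefs concentrated on one type or on two adjacent types. If the means of such beliefs are too finely spaced, one of them lies just above the mean of a more uncertain arm, and myopic play chooses wrongly. Lemmata 2–5 turn this observation into the arithmetic condition. Lemma 6 bounds the size of an arithmetic set, and Lemma 7 yields the threshold $1/2$. The existence claims of Theorem 1 are proved in Section 5.

Let $\Omega$ be the weak closure of the set of posteriors. It contains the point mass at each type $q\in(0,1)$, as is seen by letting $s+f\to\infty$ with $s/(s+f)\to q$.

**Lemma 2.** *Let $a<c$ be types in $(0,1)$. There is a nonempty set $\mathcal R\subset(0,\infty)$, closed under multiplication by $c/a$ and by $(1-c)/(1-a)$, with the following property. For each $r\in\mathcal R$ there is a sequence of posteriors $v$ such that:*

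(i) *$v[c,1)/v(0,a]\to r$;*

(ii) *the conditional laws of $v$ on $(0,a]$ and $[c,1)$ tend to the point masses at $a$ and $c$;*

(iii) *if exactly one type $b$ lies in $(a,c)$, then $v\{b\}\to1$.*

*Proof.* The function $\psi_\kappa(\theta)=\kappa\log\theta+(1-\kappa)\log(1-\theta)$ is strictly concave, with its maximum at $\kappa$. Let $\kappa^*\in(a,c)$ solve $\psi_\kappa(a)=\psi_\kappa(c)$, and let $r(s,f)$ be the ratio in (i).

Suppose $t=s+f\to\infty$ and $s/t\to\kappa\in(a,c)$. By Laplace's principle, (ii) holds and $t^{-1}\log r(s,f)\to\psi_\kappa(c)-\psi_\kappa(a)$. This limit has the sign of $\kappa-\kappa^*$. By (ii), an extra success or failure multiplies $r(s,f)$ by a factor tending to $c/a$ or $(1-c)/(1-a)$, respectively.

We can thus choose records with $s/t\to\kappa^*$ and $r(s-1,f+1)\le1\le r(s,f)$. Along them $r(s,f)$ is bounded, so a subsequence converges. Property (iii) holds because $\psi_{\kappa^*}(b)>\psi_{\kappa^*}(a)$. Adding fixed numbers of successes and failures to these records gives the rest of $\mathcal R$. □

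The set $\mathcal R$ meets every half-open interval whose endpoints have ratio $c/a$ or $(1-a)/(1-c)$. If $\{a,c\}$ is not arithmetic, $\mathcal R$ is dense. If $a$ and $c$ are adjacent types, $\Omega$ contains a nondegenerate law on $\{a,c\}$ and all its Bayesian updates.

In case (iii), put $y=(b-a)\,v(0,a]$, so that $y\to0$, and rescale $r$ by the factor $(c-b)/(b-a)$. Then, for each continuous $N>0$,
$$m_N(v)=b+y\Big(\frac{rN(c)-N(a)}{N(b)}+o(1)\Big),\qquad \operatorname{Var}(v)=y\big(b-a+r(c-b)+o(1)\big).\tag{4.1}$$

Lemmata 3–5 assume the hypotheses of Theorem 2. Write $m_0=m(\mu)$.

**Lemma 3.** *If $v$ is a posterior, $\nu\in\Omega$, and*
$$m(v)<m(\nu)<\min\{m_0,\ m(v)+\operatorname{Var}(v)\},$$
*then $g(\nu)\ge g(v)$.*

*Proof.* By continuity we may take $\nu$ to be a posterior. Let $v^-$ be $v$ with one failure removed. Then
$$\operatorname{Var}(v)\le\int(\theta-m(v^-))^2\,dv\le\frac{\operatorname{Var}(v^-)}{1-m(v^-)}=m(v^-)-m(v),$$
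so $m(v^-)>m(\nu)$.

The following event has positive probability. Arms 1 and 2 produce the records of $\nu$ and $v$ respectively, with the successes first. Every other arm fails until its mean is below $m(\nu)$.

On this event, each of arms 1 and 2 has mean above $m(\nu)$ until it completes its record. Any myopic strategy therefore eventually plays arm 1 at the belief $\nu$ while arm 2 stands at $v$. Theorem 0 gives the claim. □

**Lemma 4.** *The types have no accumulation point in $(0,m_0)$.*

*Proof.* Suppose first that $S$ contains an open interval $J\subset(0,m_0)$. Some posterior $v$ has its mean in $J$. A point mass slightly above $m(v)$ then contradicts Lemmata 1(a) and 3.

Otherwise, an accumulation point in $(0,m_0)$ is approached by pairs of adjacent types $a<b<m_0$. Choose a pair with
$$(b-a)(1/b+H^2)<\delta a/2.$$
Some posterior has its mean in $(a,b)$. Add successes to it, and let $v$ be the last resulting posterior with mean below $b$. With $\eta=b-m(v)$, we have $\operatorname{Var}(v)\ge m(v)\eta\ge a\eta$.

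For a nondegenerate law on $\{a,b\}$, a success multiplies $b-m$ by a factor in $(a/b,1)$. Hence $\Omega$ contains such a law $\nu$ with $\eta a/b\le b-m(\nu)<\eta$. It satisfies
$$0<m(\nu)-m(v)\le\eta(b-a)/b,\qquad \operatorname{Var}(\nu)\le(b-a)\eta.$$
Lemma 3 applies, but Lemma 1(a) gives $g(\nu)<m(v)+\delta a\eta/2\le g(v)$, a contradiction. □

**Lemma 5.** *Any finite run of consecutive types in $(0,1)$, all but the last of which are below $m_0$, is arithmetic.*

*Proof.* Let $a<b$ be adjacent types with $a<m_0$, and suppose $\{a,b\}$ is not arithmetic. Then $\Omega$ contains every law on $\{a,b\}$. Take a posterior $v$ with $a<m(v)<\min\{b,m_0\}$, and let $\nu$ be the law on $\{a,b\}$ with the same mean. Lemma 3 and continuity give $g(v)\le g(\nu)$.

We derive the opposite strict inequality, a comparison in the spirit of Yu (2011, Corollary 3). Put $\gamma=g(\nu)\in(a,b)$, $N=N_{ab}$ and $h(\theta)=(\theta-\gamma)N(\theta)$. Let $\bar h$ be the affine function that agrees with $h$ at $a$ and $b$. Its slope lies strictly between $N(a)$ and $N(b)$. Since $N$ is increasing, it follows that $h>\bar h$ outside $[a,b]$. The law $v$ has no mass in $(a,b)$ and has positive mass outside $[a,b]$. Therefore
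$$\int h\,dv>\bar h(m(v))=\int h\,d\nu=0,$$
so $g(v)>\gamma$. This contradiction shows that $\{a,b\}$ is arithmetic.

Next let $a<b<c$ be consecutive types with $b<m_0$. If $\{a,c\}$ is not arithmetic, we can take $r<1$ arbitrarily close to 1 in (4.1). This gives a posterior $v$ with
$$m(v)<b<m(v)+\tfrac\delta2\operatorname{Var}(v)\le g(v).$$
The point mass at $b$ then contradicts Lemma 3.

Thus $\ell(a,b)$, $\ell(b,c)$ and their sum $\ell(a,c)$ all have rational slopes. The first two slopes differ, because the curve $q\mapsto(\log q,-\log(1-q))$ is strictly convex. Hence the four coordinates of $\ell(a,b)$ and $\ell(b,c)$ are rational multiples of one number. Applying this along the run proves the lemma. □

**Lemma 6.** *An arithmetic set has at most four points.*

The proof is algebraic, and is given in the Appendix.

*Proof of Theorem 2.* By Lemma 4, every type in $(0,m_0)$ has a successor in $S$. The successor is less than 1, since $\mu$ has mass in $(m_0,1)$. If $(0,m_0)$ contained four types, Lemma 5 would give an arithmetic set of five, contrary to Lemma 6. So it contains at most three. As $\mu\{0\}=0$, it follows that $0\notin S$. Lemma 5 gives the last assertion. QED

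**Lemma 7.** *Let $\mu$ be $\delta$-myopic with $\delta\ge1/2$. If $a<b<c$ are consecutive types in $(0,1)$, then $a+b<1<b+c$.*

*Proof.* By Theorem 0 and continuity, no $\nu,v\in\Omega$ have both $m(\nu)>m(v)$ and $g(\nu)<g(v)$.

*Suppose $b+c\le1$.* Put $N=N_{ab}$, $\tau=\tau_{ab}$ and $t=N(c)/N(a)$. Then
$$N(\theta)=H\big(1-\delta+\delta\theta-e(\theta)\big),\qquad e(\theta)=E_\theta[\delta^\tau;\tau\ge2].$$
A history at which $\tau$ stops is less likely under $b$ than under $a$. By log-concavity of the likelihood, it is also less likely under $c$ than under $a$. So $e(c)\le e(a)$, and
$$t\ge\frac{1-\delta+\delta c}{1-\delta+\delta a}\ge\frac{1+c}{1+a}.$$
Choose $r\in[(1-c)/(1-a),1)$ in (4.1). Then
$$b-m(v)=y(1-r+o(1)),\qquad b-g(v)\le y(1-rt+o(1))\,N(a)/N(b).$$

Now consider laws $\nu\in\Omega$ on $\{a,b\}$ with $z=(b-a)\nu\{a\}/\nu\{b\}\to0$. They satisfy $b-m(\nu)\sim z$ and, by Lemma 1(c), $b-g(\nu)\sim zN(a)/N(b)$. We can place $z/y$ in any closed interval whose endpoints have ratio $(1-a)/(1-b)$. No such interval may lie strictly between $1-rt$ and $1-r$, since that would give $m(\nu)>m(v)$ and $g(\nu)<g(v)$. Hence $(1-rt)/(1-r)\ge(1-b)/(1-a)$, and so
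$$\frac{b-a}{1-a}\ge\frac{(t-1)r}{1-r}\ge\frac{c-a}{1+a}\cdot\frac{1-c}{c-a}\ge\frac b{1+a}.$$
This reduces to $2b\ge1+a$, whereas $b<1/2$.

*Suppose $a+b\ge1$.* Now put $N=N_{bc}$ and $t=N(c)/N(a)$. The rule $\tau_{bc}$ never stops on a success, so
$$N(\theta)=(1-\delta\theta)^{-1}\sum_h\delta^{|h|}P_\theta(h).$$
Here $h$ ranges over the empty history and the histories, ending in a failure, after which the rule is still playing. Each is at least as likely under $c$ as under $b$, and hence as under $a$. Thus
$$t\ge\frac{1-\delta a}{1-\delta c}\ge\frac{2-a}{2-c}.$$
Choose $r$ in (4.1) so that $r'=1/(rt)\in[a/c,1)$. Then
$$m(v)-b=ry(1-r't+o(1)),\qquad g(v)-b\ge ry(1-r'+o(1))\,N(c)/N(b).$$

Laws $\nu\in\Omega$ on $\{b,c\}$ with $z=(c-b)\nu\{c\}/\nu\{b\}\to0$ satisfy $m(\nu)-b\sim z$ and $g(\nu)-b\sim zN(c)/N(b)$. We can place $z/(ry)$ in any closed interval of ratio $c/b$. As before, this forces $(1-r't)/(1-r')\ge b/c$, and so
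$$\frac{c-b}c\ge\frac{(t-1)r'}{1-r'}\ge\frac a{2-c}\ge\frac{1-b}{2-c}.$$
This reduces to $c\ge2b$, whereas $b>1/2$. □

*Proof of Theorem 1.* Let $\mu$ be $\delta$-myopic with at least three types. Apply Theorem 2 to $\mu_{s,0}$, whose mean tends to $\max S$ as $s\to\infty$. It follows that $S$ has at most four points and is arithmetic. If $\delta\ge1/2$ and there were four types $q_1<\dots<q_4$, Lemma 7 would give both $q_2+q_3>1$ and $q_2+q_3<1$. Examples 1–3 below supply the required priors. QED

**Remark.** The impossibility proofs use only two arms, and only one optimal myopic strategy from each pair of records. No choice of tie-breaking rule can evade them. The number three in Theorem 2 is sharp: take $\mu_{s,0}$ with $s$ large and $\mu$ as in Example 2.

## 5. Examples with more than two types

Call $N$ *admissible* if it is nondecreasing with values in $[1,H]$. The constant 1 is admissible and gives the posterior mean. By Lemma 1(b) and Theorem 0, *a prior is $\delta$-myopic if $m_N$ ranks its posteriors in the same way for every admissible $N$.*

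### Example 1: three types for every $\delta<1$

For an integer $k\ge2$, let $\rho\in(8/5,2)$ solve $\rho+\rho^{-k}=2$. Put $\varepsilon=\rho^{-(k+1)/2}$, and take $k$ so large that $6\varepsilon H\le1$. Give the types
$$1-\rho/2,\qquad 1/2,\qquad \rho/2$$
weights proportional to $\varepsilon,1,1$. After the record $(s,f)$ the weights are proportional to $y,1,x$, where
$$y=\varepsilon\rho^{f-ks},\qquad x=\rho^{s-kf}.$$
Note that $xy\le\varepsilon$ and $y/x=\varepsilon^{2(s-f)+1}$.

Put $X=xN(\rho/2)/N(1/2)$ and $Y=yN(1-\rho/2)/N(1/2)$. Then $m_N-1/2$ is a fixed positive multiple of $(X-Y)/(1+X+Y)$.

If $s\ge f$, then $y\le\varepsilon x$ and $y^2\le\varepsilon xy\le\varepsilon^2$. So $Y\le1/6$ and $Y/X\le1/6$, which gives $2Y+\rho Y/X<\rho-1$. This is equivalent to the first inequality in
$$\frac{X/\rho}{1+X/\rho}<\frac{X-Y}{1+X+Y}<\frac X{1+X}.$$
These posteriors therefore have $m_N>1/2$. Since $x$ is a power of $\rho$, they are ranked first by larger $x$, and then by smaller $y$.

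Symmetrically, the posteriors with $s<f$ have $m_N<1/2$, and are ranked first by smaller $y$, and then by larger $x$. The ranking does not depend on $N$, so the prior is $\delta$-myopic.

### Example 2: four types for every $\delta<1/2$

Here $H<2$. Fix $\alpha>1$ with $\beta=\alpha H<2$. For a large integer $k$, let $\rho>1$ solve $\rho^k=\sum_{i=1}^{2k+3}\rho^{-i}$. Then $1+\rho^{3k+4}=\rho^{2k+3}+\rho^{3k+3}$, so the types
$$(q_1,q_2,q_3,q_4)=\frac{(1,\ \rho^{2k+3},\ \rho^{3k+3},\ \rho^{3k+4})}{1+\rho^{3k+4}}$$
satisfy $q_1+q_4=q_2+q_3=1$. Put
$$\varepsilon=\rho^{-k},\qquad \sigma=\rho^{k+1},\qquad \lambda=\frac{q_3-q_2}{q_2-q_1}.$$
The defining equation gives $\rho^{2k}\ge k$ and $\rho-1=\varepsilon(1-\rho^{-2k-3})$. Hence, as $k\to\infty$, we have $\varepsilon\to0$, $\log\rho\sim q_2\sim\varepsilon$ and $\sigma\sim\lambda\sim1/\varepsilon$. All estimates below are uniform in the record and in the admissible $N$.

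Take prior weights proportional to
$$\Big(\frac{\lambda\varepsilon^{-1/2}}{\alpha\sigma^4},\ \ 1,\ \ \varepsilon^{-1/2},\ \ \frac{\lambda}{\beta\sigma^2}\Big).$$
Let $w_i$ be the posterior weights, and $N_i=N(q_i)$. Observations multiply the ratios of weights as follows.

| | $w_1/w_2$ | $w_3/w_2$ | $w_4/w_3$ | $w_3/w_1$ | $w_2/w_4$ | $w_4/w_1$ |
|---|---|---|---|---|---|---|
| success | $\rho^{-2k-3}$ | $1/\varepsilon$ | $\rho$ | $\sigma^3$ | $1/\sigma$ | $\rho^{3k+4}$ |
| failure | $\rho$ | $\varepsilon$ | $\rho^{-2k-3}$ | $1/\sigma$ | $\sigma^3$ | $\rho^{-3k-4}$ |

Consider first the records with $j=f-s\ge1$. Write $(y,1,x,z)$ for the weights divided by $w_2$, and put $R=\lambda x/y$. For large $k$ the table gives:

1. $x=\varepsilon^{j-1/2}$.
2. $y\le\varepsilon\rho^j$, and $\log_\rho y$ lies in a fixed coset of $\mathbb Z$.
3. $z=O(\varepsilon^{3/2})\min\{x,y\}$, and $z/y$ is a decreasing function of $j$ alone.
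4. $R=\alpha\sigma^p$ for an integer $p$.

Also $t=\alpha N_3/N_1\in[\alpha,\beta]$. This is our only use of the monotonicity of $N$. Put $(Y,X,Z)=(yN_1,xN_3,zN_4)/N_2$, so that $\lambda X/Y=t\sigma^p$.

*Case $p\ge0$.* Here $y=o(1)$. For $j=1$ this follows from property 2, and for $j\ge2$ from $y\le\lambda x$. We have
$$m_N-q_2=(q_2-q_1)\,\frac{\lambda X+(\lambda+1)Z-Y}{1+X+Y+Z},\qquad Y\le\lambda X/\alpha.$$
So $m_N-q_2$ lies between two positive multiples of $x$, with constants independent of $k$. Thus $q_2<m_N<1/2$, and a smaller $j$ ranks higher.

For fixed $j$, the weights $y$ and $z$ vary by a common factor. Since $(\lambda+1)Z<Y$, we have $(Yq_1+Zq_4)/(Y+Z)<q_2<m_N$. So a smaller $y$ ranks higher.

*Case $p\le-1$.* Here $\lambda x=o(\varepsilon)$. For $j\ge3$ this follows from property 1, and for $j\le2$ from $\lambda x\le\alpha y/\sigma$. Therefore
$$\frac{q_2-m_N}{m_N-q_1}=\frac{Y-\lambda X-(\lambda+1)Z}{1+(\lambda+1)X+(\lambda+2)Z}=Y\big(1-t\sigma^p+o(\varepsilon)\big).$$
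In particular $m_N<q_2$. The left side decreases in $m_N$, and its logarithm to base $\rho$ is
$$\log_\rho(N_1/N_2)+\log_\rho y-t\,\mathbf 1\{p=-1\}+o(1).$$
Now $t\in[\alpha,\beta]\subset(1,2)$, and values of $\log_\rho y$ differ by integers. So, whatever $N$ is, a smaller value of
$$\log_\rho y-\tfrac32\,\mathbf 1\{p=-1\}$$
ranks higher. Posteriors with the same value have the same $y$. Among them a smaller $j$ gives larger $x$ and $z$, and so ranks higher.

For the records with $s\ge f$, reflect $\theta$ to $1-\theta$, reverse the subscripts, and put $j=s-f+1$. Properties 1–4 hold again, with $\beta$ in place of $\alpha$ in property 4. The number $t$ becomes $\beta N_2/N_4$, which again lies in $[\alpha,\beta]$. The same argument ranks these posteriors independently of $N$, and places them all above $1/2$. So for large $k$ the prior is $\delta$-myopic.

### Example 3: any arithmetic support

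Let $q_1<\dots<q_K$ be arithmetic with base $\rho$. We show that almost every choice of positive weights $w_i$ gives a prior that is $\delta$-myopic for all sufficiently small $\delta$.

Two posteriors $u$ and $v$ have weights proportional to $w_i\rho^{k_i}$ and $w_i\rho^{l_i}$, with integer exponents. The sign of $m_N(u)-m_N(v)$ is that of
$$\sum_{i<j}N(q_i)N(q_j)\,(q_j-q_i)\,w_iw_j\,d_{ij},\qquad d_{ij}=\rho^{k_j+l_i}-\rho^{k_i+l_j}.\tag{5.1}$$
If $d=(d_{ij})$ is zero, the sum vanishes for every $N$. Otherwise, rescale $d$ by a power of $\rho$ so that $\max|d_{ij}|\in[1,\rho]$.

The closure of $\{\rho^p-\rho^{p'}:p,p'\in\mathbb Z\}$ adds only the points $\pm\rho^p$, so it is countable. The rescaled vectors therefore lie in a countable compact set $D$ that does not contain 0.

For each $d\in D$, the sum (5.1) with $N=1$ is a nonzero polynomial in $w$. So for almost every $w$ it vanishes at no $d\in D$. By compactness it is then bounded away from zero on $D$. When $H$ is close enough to 1, the sign of (5.1) is thus the same for every admissible $N$.

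One such support is $\{1-\phi/2,\ 1/2,\ \phi/2\}$, where $\phi$ is the golden ratio. Another is
$$\{\rho^{-5},\rho^{-3},\rho^{-2},\rho^{-1}\}\approx\{0.245,\ 0.430,\ 0.570,\ 0.755\},\qquad \rho^3=\rho+1.$$

### Example 4: untried arms with a continuum of types

Theorem 2 cannot be strengthened to bound the number of types above the prior mean. We show this by perturbing the symmetric example of Banks and Sundaram (1990, Section 5).

Fix $\delta$, a number $q\in(0,1/2)$, and any law $\pi$ on $(1-q,1)$. Let $\mu$ be proportional to unit masses at $q$ and $1-q$, plus $\varepsilon\pi$. We claim that, for small $\varepsilon>0$, every myopic strategy is optimal from empty records.

Let $\nu_j$ be the law on $\{q,1-q\}$ with odds $x_j=(q/(1-q))^j$ on $1-q$. A posterior $v$ with $f-s=j$ has $m_N(v)\ge m_N(\nu_j)$. If $j\ge0$, its mass above $1-q$ is at most $\varepsilon x_jv\{q\}$. With $\gamma=m_N(\nu_{j-1})$, this gives
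$$\frac1{v\{q\}}\int(\theta-\gamma)N\,dv\le x_j\big[\varepsilon H-(x_{-1}-1)(1-q-\gamma)\big].$$
Since $1-q-\gamma\ge(1-2q)/(1+Hx_{-1})$, the right side is negative for small $\varepsilon$, uniformly in $j\ge0$ and admissible $N$. So $v$ ranks below every posterior with smaller $j$.

For fixed $j$ a longer record ranks lower, because $\theta(1-\theta)$ is nonincreasing and nonconstant on the support. Finally, under myopic play from empty records at most one arm has $j<0$. The arm played therefore maximizes every admissible $m_N$, and so it maximizes the index.

## Appendix

We prove Lemma 6. It concerns solutions of $x+y=1$ in a multiplicative group of rank at most three, for which the general theorem of Beukers and Schlickewei (1996) gives the bound $2^{32}$. To reach four we reverse one factor of a polynomial and compare sums of squared coefficients. This device is due to Ljunggren (1960). See also Mills (1985) and Schinzel (1962) for polynomials with four and three terms.

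Fix an arithmetic set with base $\rho$ and at least three points. The *step* of a pair $q<q'$ is the pair of positive integers $(k,l)$ with $q'/q=\rho^k$ and $(1-q)/(1-q')=\rho^l$. The step determines the pair, since $q=(\rho^l-1)/(\rho^{k+l}-1)$. The reflection $q\mapsto1-q$ exchanges $k$ and $l$. We call a set *symmetric* if it is invariant under this reflection.

A triple $q<q'<q''$ with successive steps $(k,l)$ and $(k',l')$ has the *pattern* $(I,O)$, where $I=\{l,k'\}$ and $O=\{k,l'\}$ are multisets. Write $I=\{a,d\}$, $O=\{b,c\}$ and $L=a+b+c+d$. The triple and its pattern are *regular* if $a\ne d$ and $b\ne c$.

Computing $q'/(1-q')$ from each of the two steps gives
$$(1-\rho^{-b})(1-\rho^{-c})=(\rho^a-1)(\rho^d-1).$$
Since $1-\rho^{-z}<z\log\rho<\rho^z-1$ for $z>0$, this implies $bc>ad$. It also says that $\rho$ is a root of
$$\begin{aligned}P_{I,O}(x)&=(1-x^b)(1-x^c)-x^{b+c}(1-x^a)(1-x^d)\\&=1-x^b-x^c+x^{L-a}+x^{L-d}-x^L.\end{aligned}$$
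By Descartes' rule of signs, the positive roots are exactly $1,1,\rho$.

For a polynomial $P$ put $P^*(x)=-x^{\deg P}P(1/x)$, so that $P_{I,O}^*=P_{O,I}$. Let $F$ be the minimal polynomial of $\rho$, scaled so that $F(0)=1$. By Gauss's lemma, $F$ has integer coefficients and leading coefficient $\pm1$. Its only positive root is $\rho$, so the leading coefficient is $-1$ and $F^*\ne F$.

**Lemma A1.** *For every regular triple, $P=P_{I,O}$ satisfies $P^*/P=F^*/F$.*

*Proof.* Let $G=PF^*/F\in\mathbb Z[x]$. It has degree $L$, constant term 1, leading coefficient $-1$, and a double root at 1. Also $G(x)G(1/x)=P(x)P(1/x)$, so its squared coefficients sum to 6. As $G(1)=0$, its other nonzero coefficients are two $+1$'s and two $-1$'s. As $G'(1)=0$, it equals $P_{I',O'}$ for two pairs $I',O'$ of positive integers with total $L$, each pair having distinct entries.

It remains to show that $P(x)P(1/x)$ determines $I$ and $O$ up to interchange. For then $G$ is $P$ or $P^*$, and $G\ne P$ because $F^*\ne F$.

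Put $\alpha=|a-d|$ and $\beta=|b-c|$. The terms of positive degree in $P(x)P(1/x)$, apart from $-x^L$, are
$$x^\alpha+x^\beta-\sum_{i\in I,\,o\in O}x^{i+o}+\sum_{z=a,b,c,d}(x^{L-z}-x^z).\tag{A1}$$
The four numbers $2(i+o)-L$ are $\pm\alpha\pm\beta$. Replace each $x^h$ by $(2h-L)^p$. For even $p$ the last sum vanishes. With $M=L-\alpha-\beta>0$, the cases $p=2$ and $p=4$ give
$$2L^2-4L(\alpha+\beta),\qquad 2M^4+12M^2(\alpha-\beta)^2-2(\alpha+\beta)^4.$$
These determine $\{\alpha,\beta\}$, and hence the last sum in (A1).

No two of $a,b,c,d$ add to $L$. So the only cancellation in that sum comes from an entry equal to $L/2$, and the sum determines the multiset $\{a,b,c,d\}$.

Finally, $\alpha^2+\beta^2$ determines $ad+bc$. Re-pairing the four numbers subtracts $(a-c)(d-b)$ or $(a-b)(d-c)$ from this quantity. These products vanish only when the re-pairing leaves the two multisets unchanged, up to interchange. □

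**Lemma A2.** *Among regular patterns with $I\cap O=\emptyset$, the function $\varphi=P^*_{I,O}/P_{I,O}$ determines $(I,O)$.*

*Proof.* The four entries are distinct. Write $A=x^a$, and similarly $B,C,D$, and expand $\varphi$ at 0. The lowest term of $\varphi-1$ gives the smallest entry, and its sign shows whether that entry is in $I$ or $O$. The argument does not use $bc>ad$, so by symmetry we may suppose the smallest entry is $a$, and that $c<b$.

The lowest term of $\varphi-(1-A)$ is $-D$ or $C$, whichever has lower degree. In the latter case, the lowest term of $(1-C)\varphi-(1-A)$ is $-D$ or $B$. Either way we have recovered all of $I$ or all of $O$.

If $I$ is known, the identity
$$\varphi+AD=(1-A)(1-D)(1-x^L)/P$$
determines $P/(1-x^L)$. Its two lowest nonconstant terms give $O$. If $O$ is known, argue in the same way with $1/\varphi$. □

Now suppose a regular pattern with $bc>ad$ has a common entry. It has the form $(\{e,d\},\{e,c\})$, with $c>d$ and $e\notin\{c,d\}$. Define
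$$\Lambda(\{e,d\},\{e,c\})=(\{d,e+d\},\{c,e+c\}).$$
The polynomials of these two patterns are $(1-x^e)W$ and $(1-x^{e+c+d})W$, where $W=1-x^c-x^{e+c}+x^{e+c+d}$. So $\Lambda$ preserves $\varphi$. It is also injective, and it preserves regularity and the inequality $bc>ad$.

The image has a common entry only if $c=e+d$. In that case a second application gives
$$(\{d,\ e+2d\},\ \{2e+d,\ 3e+2d\}),\tag{A2}$$
which has no common entry because $e\ne d$. By Lemmata A1 and A2, *of any two regular triples, one has a pattern obtained from that of the other by applying $\Lambda$ at most twice.*

**Lemma A3.** *If two distinct regular triples share two points, their union is symmetric.*

*Proof.* We regard steps as unordered. A triple with pattern $(\{a,d\},\{b,c\})$ has one of two lists of steps:
$$\{a,b\},\ \{c,d\},\ \{a+c,b+d\}\qquad\text{or}\qquad\{a,c\},\ \{b,d\},\ \{a+b,c+d\}.$$
In each list the last step joins the extreme points and has sum $L$. We call the other two *short*. Each list determines the triple up to reflection.

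Let the triples be $T$ and $T'$, where the pattern of $T'$ comes from that of $T$ by $r$ applications of $\Lambda$. They have a step in common. If $r\ge1$, this is a short step of $T'$, since $\Lambda$ increases $L$.

*Case $r=0$.* By regularity the two lists have no step in common. So $T'$ is the reflection of $T$, and the union is symmetric.

*Case $r=1$.* The steps of $T$ are
$$\{e,e\},\ \{c,d\},\ \{e+c,e+d\}\qquad\text{or}\qquad\{e,c\},\ \{e,d\},\ \{2e,c+d\}.$$
The short steps of $T'$ are
$$\{c,d\},\ \{e+c,e+d\}\qquad\text{or}\qquad\{c,e+d\},\ \{d,e+c\}.$$
The last two have sum $e+c+d$ and an entry exceeding $e$, which no step of $T$ has. The first two do not occur in the second list for $T$, because $e\notin\{c,d\}$. So both triples take their first alternative.

Then $T$ contains a symmetric pair, with step $\{e,e\}$. The extreme points of $T'$ form a different symmetric pair, with step $\{e+c+d,e+c+d\}$. These two pairs make up the union.

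*Case $r=2$.* The pattern of $T$ has sum $3e+2d$ and entries at most $e+d$. The only short step allowed by (A2) with sum at most $3e+2d$ is $\{d,2e+d\}$. Its sum is too small for the long step of $T$, and its entry $2e+d$ is too large for a short step of $T$. So this case does not occur. □

*Proof of Lemma 6.* Suppose $q_1<\dots<q_5$ are arithmetic, and name the points by their subscripts. The triple $i<j<k$ is irregular exactly when
$$\frac{q_j}{1-q_j}=\frac{q_k}{1-q_i}\qquad\text{or}\qquad\frac{q_j}{1-q_j}=\frac{q_i}{1-q_k}.\tag{A3}$$
Consider the three lists
$$(123,124,125),\qquad(134,135,235),\qquad(145,245,345).$$
Along each list the middle point is fixed, and both right sides of (A3) strictly increase. So each list contains a regular triple.

Among three distinct triples from five points, some two share two points. By Lemma A3 their union is a symmetric set $Z$ of four points.

The two triples of $Z$ that contain both of its extreme points are regular, since for them (A3) would force $q_j=1/2$. They cover every pair in $Z$ except the middle pair.

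Let $p$ be the point outside $Z$. If $p$ is 1 or 2, the middle pair of $Z$ is 34, and we use the first list. If $p$ is 3, the middle pair is 24, and we use the second. If $p$ is 4 or 5, the middle pair is 23, and we use the third. In each case we obtain a regular triple that contains $p$ and does not contain the middle pair.

This triple shares two points with a regular triple of $Z$. By Lemma A3, $p$ and three points of $Z$ form a symmetric set. But three points of a symmetric four-point set determine the fourth, so $p\in Z$. This is a contradiction. QED

## References

Banihashem, K., M. Hajiaghayi, S. Shin and A. Slivkins (2023) Bandit social learning: exploration under myopic behavior, arXiv:2302.07425.

Banks, J. and R. Sundaram (1990) A class of bandit problems yielding myopic optimal strategies, Rochester Center for Economic Research Working Paper 239. Published in *Journal of Applied Probability* 29 (1992):625–632.

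Berry, D. and B. Fristedt (1985) *Bandit Problems: Sequential Allocation of Experiments.* London: Chapman and Hall.

Beukers, F. and H. P. Schlickewei (1996) The equation $x+y=1$ in finitely generated groups, *Acta Arithmetica* 78:189–199.

Chandrasekaran, K. and R. Karp (2014) Finding a most biased coin with fewest flips, *Proceedings of the 27th Conference on Learning Theory.*

Feldman, D. (1962) Contributions to the "two-armed bandit" problem, *Annals of Mathematical Statistics* 33:847–856.

Gittins, J., K. Glazebrook and R. Weber (2011) *Multi-armed Bandit Allocation Indices*, 2nd ed. Chichester: Wiley.

Gittins, J. and D. Jones (1974) A dynamic allocation index for the sequential design of experiments, in *Progress in Statistics* (eds. J. Gani et al.), pp. 241–266. Amsterdam: North-Holland.

Gittins, J. and Y.-G. Wang (1992) The learning component of dynamic allocation indices, *Annals of Statistics* 20:1625–1636.

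Katehakis, M., S. Ross and T. Zhao (2026) Finding a population having the better distribution: theory and sequential search, arXiv:2612.41060.

Ljunggren, W. (1960) On the irreducibility of certain trinomials and quadrinomials, *Mathematica Scandinavica* 8:65–70.

Mills, W. (1985) The factorization of certain quadrinomials, *Mathematica Scandinavica* 57:44–50.

Rodman, L. (1978) On the many-armed bandit problem, *Annals of Probability* 6:491–498.

Rothschild, M. (1974) A two-armed bandit theory of market pricing, *Journal of Economic Theory* 9:185–202.

Schinzel, A. (1962) Solution d'un problème de K. Zarankiewicz sur les suites de puissances consécutives de nombres irrationnels, *Colloquium Mathematicum* 9:291–296.

Yu, Y. (2011) Structural properties of Bayesian bandits with exponential family distributions, arXiv:1103.3089.
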